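# A short proof of nonuniform support recovery by Orthogonal Matching Pursuit from noisy random measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Li proved that Orthogonal Matching Pursuit (OMP) finds the support of a fixed $s$-sparse signal in $\mathbb R^n$ from $O(s\log n)$ noisy Bernoulli measurements, if the nonzero coefficients are somewhat larger than twice the $l_2$ bound on the noise. We give a short, self-contained proof that uses no singular values, no covering argument and no splitting of the residual into signal and noise. A single lower bound on the length of the residual controls both the choice of the next index and the stopping time. The proof also lowers the factor two to any factor above one, which is optimal. The theorem for general admissible ensembles follows in a few more lines.

**Keywords:** Orthogonal Matching Pursuit; Compressed sensing; Support recovery; Distance to a subspace

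## 1. Introduction

A basic task in compressed sensing is to locate the nonzero entries of an $s$-sparse vector $x\in\mathbb R^n$ from the data
$$y=Ax+z,\tag{1.1}$$
where the $m\times n$ matrix $A$ is given and the noise satisfies $\|z\|_2\le b$. Orthogonal Matching Pursuit (OMP) [9] does this greedily, one index at a time. For random $A$, its guarantees are of two kinds.

- A *uniform* guarantee says that one draw of $A$ is likely to work for all sparse signals.
- A *nonuniform* guarantee fixes the signal before $A$ is drawn.

Tropp and Gilbert [11] obtained a nonuniform guarantee with $m=O(s\log n)$ for $z=0$. Lin and Li [8, Theorem 4.1] extended it to noise independent of $A$, with the algorithm stopped once the residual has norm at most $b$. Their theorem is Corollary 4.2 below. Fletcher and Rangan [5] and Joseph [7] treated Gaussian and subgaussian noise under a different stopping rule. Wen, Zhang and Yu [13] refined the noiseless bound using the ratios of the $l_1$ and $l_2$ norms of parts of $x$.

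All these analyses rely on the smallest singular value of the submatrix indexed by the support. In [8] it is bounded by appeal to a covering argument, and a lemma of Cai and Wang [2] transfers the bound to projected submatrices. Each residual is then split into a signal part and a noise part. An induction compares the greedy selection ratios of the residual and of its signal part, and a further estimate excludes early stopping.

We replace these steps by two observations. Let $q$ be the residual after a proper subset $S$ of the support has been selected, and let $U$ be the rest of the support.

1. Since $\|q\|_2^2=\langle y,q\rangle$, a long residual must correlate with a column indexed by $U$. A long residual also keeps the algorithm running. So only $\|q\|_2$ has to be bounded from below.
2. If the noise is counted as one more selected column, then $\|q\|_2$ is at least the distance from the single vector $A_Ux_U$ to an *independent* subspace of dimension at most $s$. A Chernoff bound controls this distance well enough to sum over all $S$.

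We keep Tropp and Gilbert's device of running OMP on the true columns alone, and apply it to the whole normalized residual as in [5,7]. The identity in the first observation is classical in greedy approximation [4]. Concentration of the distance to a subspace is also known [10]; we prove the case we need by combining moment computations of Achlioptas [1] and of Hsu, Kakade and Zhang [6]. Union bounds over the residuals of candidate supports are familiar from the study of exhaustive search [12]. Our contribution is the reduction of the recovery theorem to this one distance estimate. The separate results of [8] on $l_\infty$ bounded noise and on Fourier matrices are not considered here.

Section 2 describes the algorithm and proves the first observation. Section 3 introduces the ensembles, Section 4 states the results, and Section 5 proves them.

Throughout, $n\ge2$, and $x$ is fixed with support $T$ of size $s\ge1$. We write $A_j$ for the $j$th column of $A$, and $A_S$, $x_S$ for the restrictions of $A$, $x$ to an index set $S$. Distances are Euclidean and logarithms are natural.

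## 2. Orthogonal Matching Pursuit

For an index set $S$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{A_i:i\in S\}$, and put
$$q(S)=y-P_Sy .$$

**Table 1.** OMP with stopping rule $\|r_t\|_2\le b$.

> 1. Start with $t=0$, $\Omega_0=\emptyset$ and $r_0=y$.
> 2. Let $k$ be the smallest index maximizing $|\langle A_k,r_t\rangle|$.
> 3. Put $\Omega_{t+1}=\Omega_t\cup\{k\}$ and $r_{t+1}=q(\Omega_{t+1})$, and increase $t$ by one.
> 4. If $\|r_t\|_2\le b$, output $\Omega_t$. Otherwise return to Step 2.

We say that OMP *succeeds* if it stops after exactly $s$ iterations and outputs $T$.

**Lemma 2.1.** *Let $\|z\|_2\le b$, $S\subsetneq T$, $U=T\setminus S$ and $\gamma>0$. If*
$$\|q(S)\|_2>b+\gamma\|x_U\|_1,\tag{2.1}$$
*then $\max_{i\in U}|\langle A_i,q(S)\rangle|>\gamma\|q(S)\|_2$.*

**Proof.** The vector $q=q(S)$ is nonzero and orthogonal to the columns of $A_S$. If the conclusion failed, we would have
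$$\|q\|_2^2=\langle y,q\rangle=\langle z,q\rangle+\sum_{i\in U}x_i\langle A_i,q\rangle\le\big(b+\gamma\|x_U\|_1\big)\|q\|_2,$$
contrary to (2.1). $\square$

## 3. Random measurement ensembles

The matrix $A$ is *Bernoulli* if the entries of $\sqrt m\,A$ are independent uniform signs, and *Gaussian* if they are independent standard normal variables. Let $\xi_i$ be such entries and let $v$ be a unit vector. Then $X=\sum_i v_i\xi_i$ satisfies
$$\mathbb EX^2=1,\qquad \mathbb EX^4\le3,\qquad \mathbb Ee^{\theta X}\le e^{\theta^2/2}\quad(\theta\in\mathbb R).\tag{3.1}$$
Indeed, in the Gaussian case $X$ is standard normal. For signs, $\mathbb EX^4=3-2\sum_i v_i^4$ and $\mathbb Ee^{\theta X}=\prod_i\cosh(\theta v_i)\le e^{\theta^2/2}$.

By (3.1) and Markov's inequality, $\mathbb P(|X|>a)\le2e^{-a^2/2}$ for $a>0$. Hence both ensembles have the following properties, with $c=1/2$.

**(A1)** The columns are independent.

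**(A2)** For every $j$, every $\gamma>0$ and all fixed $u_1,\dots,u_s\in\mathbb R^m$,
$$\mathbb P\big(|\langle A_j,u_t\rangle|>\gamma\|u_t\|_2\text{ for some }t\big)\le2s\,e^{-c\gamma^2m}.$$

For the extension in Section 4.2, call a random matrix *admissible* if, for some constants $c,c_1>0$, it satisfies (A1), (A2) and the following condition.

**(A3)** For each set $\Gamma$ of $s$ indices and each $\delta\in(0,1)$, with probability at least $1-(c_1/\delta)^se^{-c\delta^2m}$ we have $\|A_\Gamma v\|_2^2\ge(1-\delta)\|v\|_2^2$ for all $v$.

This is the definition in [8] without its condition on column norms, which we do not need. Property (A3) plays no part in our proof for Bernoulli and Gaussian matrices.

## 4. Main results

### 4.1. Bernoulli and Gaussian matrices

**Theorem 4.1.** *Let $A$ be an $m\times n$ Bernoulli or Gaussian matrix, and let $z$ be independent of $A$ with $\|z\|_2\le b$. Let $\beta,\varepsilon\in(0,1)$, and assume that*
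$$m\ge144\,\varepsilon^{-2}s\log(n/\beta),\qquad \min_{i\in T}|x_i|\ge\frac b{1-\varepsilon}.$$
*Then OMP succeeds with probability greater than $1-\beta$.*

**Corollary 4.2** (Lin and Li [8, Theorem 4.1]). *Let $A$ and $z$ be as above, let $\beta,\delta,\rho\in(0,1)$, and put $C=576$. If*
$$m\ge Cs\max\Big\{\frac{\log(n/\beta)}{\rho^2(1-\delta)},\ \frac{\log(1/(\delta\beta))}{\delta^2}\Big\},\qquad \min_{i\in T}|x_i|\ge\frac{2b}{(1-\delta)(1-\rho)},\tag{4.1}$$
*then OMP succeeds with probability greater than $1-\beta$.*

Indeed, (4.1) gives $m\ge576\,s\log(n/\beta)$ and $\min_{i\in T}|x_i|\ge2b$, so Theorem 4.1 applies with $\varepsilon=1/2$.

**Remark 4.3.** The threshold $b/(1-\varepsilon)$ cannot be replaced by $b$, however large $m$ is. Take $A$ Bernoulli, $z=0$, $s\ge2$, and $|x_i|=b$ on $T$. After $s-1$ correct choices, the residual has norm at most $\|x_iA_i\|_2=b$, where $i$ is the missing index. So the algorithm stops too early.

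### 4.2. Admissible measurement matrices

**Theorem 4.4** (Lin and Li [8, Theorem 4.7]). *Corollary 4.2 holds for every admissible matrix, with a constant $C$ depending only on $c$ and $c_1$.*

**Remark 4.5.** If $z$ is independent of $A$ but unbounded, condition on the event $\|z\|_2\le b$. The results above then hold with $\mathbb P(\|z\|_2>b)$ added to the failure probability. For $z\sim N(0,\sigma^2I_m)$ and $b=\sigma\sqrt{m+2\sqrt{m\log m}}$, this term is at most $1/m$ [3]. This gives Theorems 4.6 and 4.9 of [8].

## 5. Proofs of the main results

### 5.1. Lemmas

For $\gamma>0$, let $E_\gamma$ be the event that (2.1) holds for every $S\subsetneq T$. The first lemma uses the restricted run of [11].

**Lemma 5.1.** *Let $A$ satisfy* (A1) *and* (A2)*, and let $z$ be independent of $A$ with $\|z\|_2\le b$. Then*
$$\mathbb P(\text{OMP fails})\le\mathbb P(E_\gamma^c)+\tfrac12n^2e^{-c\gamma^2m}.$$

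**Proof.** Define $\emptyset=S_0\subset S_1\subset\dots\subset S_s=T$ by adding to $S_t$ the smallest maximizer of $|\langle A_i,q(S_t)\rangle|$ over $i\in T\setminus S_t$. The vectors $q(S_t)$ are functions of $(A_T,z)$, which is independent of each $A_j$ with $j\notin T$. Condition on $(A_T,z)$ and apply (A2). Outside an event of probability at most $2s(n-s)e^{-c\gamma^2m}\le\frac12n^2e^{-c\gamma^2m}$, we obtain
$$|\langle A_j,q(S_t)\rangle|\le\gamma\|q(S_t)\|_2\qquad(j\notin T,\ 0\le t<s).\tag{5.1}$$

Assume (5.1) and $E_\gamma$. Suppose that $\Omega_t=S_t$ for some $t<s$, as is true for $t=0$. By (2.1), $\|r_t\|_2>b$, so OMP continues. The columns in $S_t$ are orthogonal to $r_t$. By Lemma 2.1 and (5.1), some column in $T\setminus S_t$ has strictly larger correlation with $r_t$ than every column outside $T\setminus S_t$. Thus $\Omega_{t+1}=S_{t+1}$.

By induction $\Omega_s=T$. The algorithm then stops, because $\|q(T)\|_2\le\|y-Ax\|_2\le b$. $\square$

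**Lemma 5.2.** *Let $A$ be Bernoulli or Gaussian. Fix a nonzero vector $v$ indexed by a set $U$, a subspace $F\subset\mathbb R^m$ of dimension $k$, and $\eta\in(0,1)$. Then*
$$\mathbb P\big(\operatorname{dist}(A_Uv,F)\le(1-\eta)\|v\|_2\big)\le2^{k/4}e^{-\eta^2m/16}.$$

**Proof.** The coordinates of $w=\sqrt m\,A_Uv/\|v\|_2$ are independent and satisfy (3.1). Put $\lambda=\eta/4$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$,
$$\mathbb Ee^{-\lambda\|w\|_2^2}\le(1-\lambda+2\lambda^2)^m\le e^{-(\lambda-2\lambda^2)m}.$$
Let $P$ be the orthogonal projection onto $F$, and let $g\sim N(0,I_m)$ be independent of $w$. Integrating $e^{\langle Pg,w\rangle/\sqrt2}$ in the two possible orders gives
$$\mathbb Ee^{\lambda\|Pw\|_2^2}\le\mathbb Ee^{\|Pw\|_2^2/4}=\mathbb Ee^{\langle Pg,w\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|_2^2/4}=2^{k/2}.$$
On the event in the statement, $\|w\|_2^2-\|Pw\|_2^2\le(1-\eta)m$. By the Markov and Cauchy–Schwarz inequalities, its probability is therefore at most
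$$e^{\lambda(1-\eta)m/2}\,\mathbb E\big[e^{-\lambda\|w\|_2^2/2}e^{\lambda\|Pw\|_2^2/2}\big]\le2^{k/4}e^{-(\lambda\eta-2\lambda^2)m/2}=2^{k/4}e^{-\eta^2m/16}.\qquad\square$$

### 5.2. Proof of Theorem 4.1

Fix $S\subsetneq T$, put $U=T\setminus S$, and let $F$ be the span of $z$ and the columns of $A_S$. Then $\dim F\le s$, the subspace $F$ is independent of $A_U$, and
$$q(S)-A_Ux_U=A_Sx_S+z-P_Sy\in F.$$
Condition on $(A_S,z)$ and apply Lemma 5.2 with $\eta=\varepsilon/2$. Except with probability at most $2^{s/4}e^{-\varepsilon^2m/64}$,
$$\|q(S)\|_2\ge\operatorname{dist}(A_Ux_U,F)>\Big(1-\frac\varepsilon2\Big)\|x_U\|_2\ge b+\frac{\varepsilon}{2\sqrt s}\|x_U\|_1 .$$
The last step uses $b\le(1-\varepsilon)\|x_U\|_2$ and $\|x_U\|_1\le\sqrt s\,\|x_U\|_2$.

This is (2.1) with $\gamma=\varepsilon/(2\sqrt s)$. There are fewer than $2^s$ sets $S$, so Lemma 5.1 and the assumption on $m$ give
$$\begin{aligned}\mathbb P(\text{OMP fails})&\le2^{5s/4}e^{-\varepsilon^2m/64}+\tfrac12n^2e^{-\varepsilon^2m/(8s)}\\&\le2^{5s/4}(\beta/n)^{9s/4}+\tfrac12n^2(\beta/n)^{18}.\end{aligned}$$
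Since $n\ge2$, each term is less than $\beta/2$. $\square$

### 5.3. Proof of Theorem 4.4

Put $\kappa=\sqrt{1-\delta}$, and suppose that the event in (A3) occurs for $\Gamma=T$. Let $S\subsetneq T$ and $U=T\setminus S$. Then $q(S)=A_Tv+z$ for some $v$ that agrees with $x$ on $U$. By (4.1), $2b<\kappa(1-\rho)\|x_U\|_2$. Hence
$$\|q(S)\|_2\ge\kappa\|x_U\|_2-b>b+\rho\kappa\|x_U\|_2 .$$
Thus $E_\gamma$ occurs with $\gamma=\rho\kappa/\sqrt s$, and Lemma 5.1 yields
$$\mathbb P(\text{OMP fails})\le(c_1/\delta)^se^{-c\delta^2m}+\tfrac12n^2e^{-c\rho^2(1-\delta)m/s}.$$

Choose $C$ with $cC\ge2$ and $2^{cC/8}\ge2c_1$. The second term is then less than $\beta/2$. For the first, (4.1) gives
$$\delta^2m\ge Cs\log\frac1{\delta\beta}\qquad\text{and}\qquad\delta^2m\ge\frac{Cs\log2}{4}.$$
The latter bound comes from the first entry of the maximum if $\delta\ge1/2$, and from the second entry otherwise. Averaging the two bounds shows that the first term is at most $(c_1\beta\,2^{-cC/8})^s\le\beta/2$. $\square$
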